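# Optimal Normal-Space Recovery from Higher-Order Log-Density Taylor Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

When a distribution concentrates at scale $\sigma$ around a manifold, the Hessian of its log density locates the normal space with error $O(\sigma)$ at typical points and $O(\sigma^2)$ on the manifold. We determine what can be achieved with derivatives of any order. Under normal noise of unknown, anisotropic, position-dependent shape, the minimax error from the first $n$ derivatives at one point is $\Theta(\sigma^{n-1})$ in the typical tube and $\Theta(\sigma^{2\lfloor n/2\rfloor})$ on the manifold. An explicit recursion attains both rates without knowing $\sigma$, and for $n=2$ it returns the dominant Hessian eigenspace. For analytic models, the same recursion with $n\asymp1/\sigma$ has error $e^{-c/\sigma}$. This is optimal up to the value of $c$, even when the entire density is known. We also reduce the error in the normal-coordinate score and curvature from $O(1)$ to $O(\sigma^{n-2})$.

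## 1 Introduction

Derivatives of a log density are a common way to separate variation along a data manifold from variation away from it. The paper *Geometry-Selective Distribution Comparison via Normal Log-Density Taylor Signatures* (Anonymous, 2027), cited below as [NLTS], bases a two-sample comparison on this idea. Its main result, Proposition 1, says that the dominant Hessian eigenspace is within $O(\sigma^2)$ of the normal space on the manifold, and within $O(\sigma)$ at distance $O(\sigma)$ from it. Its Propositions 1 and 2 recover the normal Taylor coefficients up to errors $O(1)$. It is left open whether these errors come from the estimator, from the use of only two derivatives, or from the model itself.

We answer this question. The centering assumption of [NLTS] forces the manifold to solve a minimal-surface equation weighted by the density. The unknown noise shape and manifold marginal enter this equation only through the density, so it can be solved order by order from Taylor coefficients at one point. The equation also has rapidly oscillating solutions, and these limit the accuracy of every method. We prove the following.

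- For each $n\ge2$, the minimax error of normal-space recovery from $n$ derivatives, within distance $t=O(\sigma)$ of the manifold, is of order $\sigma^{2\lfloor n/2\rfloor}+t\sigma^{n-2}$ (Sec. 3.2; Theorem 1).
- For analytic models the optimal error is $e^{-\Theta(1/\sigma)}$, and exact recovery is impossible (Sec. 3.2; Theorem 2).
- The normal-coordinate score and curvature can be recovered with error $O(\sigma^{n-2})$ (Sec. 3.3; Prop. 2). A separate short argument gives normal-space error $O(\sigma^{2k})$ for every $k$ under additive Gaussian noise (Sec. 3.4; Prop. 3).

## 2 Preliminaries

### 2.1 Normal-space recovery and related work

Stanczuk et al. (2024) extract normal directions from scores, and Kharitenko et al. (2025) approximate the manifold projection and its Jacobian by a denoiser. Apart from [NLTS], the closest result is that of Chen, Li & Yao (2026). For the uniform measure convolved with isotropic Gaussian noise, they prove that Hessian eigenspaces have error $O(\sigma^2)$ in a fixed tube. They also estimate the second fundamental form from three derivatives, with error $O(t+\sigma^2)$ at distance $t$. Qiao & Yao (2026) show that the log-density ridge is within $O(\sigma^2)$ of the manifold, sharpening Genovese et al. (2014). These bounds stop at second order, and the Gaussian convolution model does not include position-dependent anisotropy. Aamari & Levrard (2019) study estimation from samples, which is a different problem from ours.

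Several ideas used here come from elsewhere. Duchamp & Stuetzle (1996) showed that principal curves, which are centered by conditional means, solve a differential equation with oscillating solutions. Our lower bounds use the analogous effect for conditional modes. Selecting the non-oscillating solution of a stiff equation is the bounded derivative principle of Kreiss (1979); see also Gear et al. (2005). Obtaining exponential accuracy by stopping after order $1/\sigma$ steps follows Neishtadt (1984). Prop. 3 is a form of Richardson extrapolation. Qiao & Yao (2026, Sec. 1.3) describe related work by Zhu et al., who cancel the leading curvature bias by combining smoothing scales.

### 2.2 Problem setup: A uniform small-noise model

Fix $1\le d<D$, $r=D-d$, $0<\tau\le1$ and $B\ge2$. On $\Omega=\{(v,\xi)\in\mathbb R^d\times\mathbb R^r:|v|<\tau,\ |\xi|<\tau\}$, let
$$F(v,\xi)=\gamma(v)+U(v)\xi,$$
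where $\gamma$ parametrizes a smooth patch $\mathcal M$ and $U$ is a smooth orthonormal normal frame. Let $J$ be the Jacobian of $F$ with respect to $d\mathrm{vol}_{\mathcal M}\,d\xi$. Let $p$ be a probability density and $\ell=-\log p$. The class $\mathcal P_n(\sigma)$ consists of the pairs $(p,F)$ with the following properties.

**(M1)** $|F(z)-F(z')|\ge|z-z'|/B$ on $\Omega$.

**(M2)** For a constant $c_p$ and smooth functions $A,R$,
$$\ell(F(v,\xi))-\log J(v,\xi)=c_p+\frac{\xi^\top A(v)\xi}{2\sigma^2}+R(v,\xi),\qquad A\succeq I/B,\qquad \nabla_\xi R(v,0)=0. \tag{1}$$

**(M3)** $F-F(0)$, $A$, $R$ and their derivatives through order $n+2$ are bounded by $B$ in operator norm.

This is the model of [NLTS, App. A.2.1], with the number of bounded derivatives specified. The function $R$ collects the manifold marginal, the conditional normalizer and the non-Gaussian remainder. The condition $\nabla_\xi R(v,0)=0$ is the centering assumption made there.

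The analytic class $\mathcal P_{\rm an}(\sigma)\subset\mathcal P_2(\sigma)$ requires in addition that $F-F(0)$, $A$ and $R$ extend holomorphically, with bound $B$, to complex $|v|,|\xi|<\tau$.

A *$t$-query* is a point $x=F(v_0,\xi_0)$ with $|v_0|\le\tau/2$ and $|\xi_0|\le t$. Its foot point is $m=\gamma(v_0)$. We write $N_m$ for the normal space and $\mathrm{II}_m$ for the second fundamental form, extended to $\mathbb R^D$ by projecting its arguments onto the tangent space. For subspaces of equal dimension we use the metric $\operatorname{dist}(N,N')=\|\sin\Theta(N,N')\|_{\rm op}$.

## 3 Method

### 3.1 Local Taylor structure and the centering equation

**Proposition 1 (Centering equation).** *Suppose (M2) holds and $\mathcal M$ is locally a graph $y=f(u)$ in orthonormal coordinates $(u,y)\in\mathbb R^d\times\mathbb R^r$. Let $w^{ij}(Q)$ be the entries of $(I+Q^\top Q)^{-1}$. Then*
$$E_\ell[f]:=\ell_y(u,f)-Df\,\ell_u(u,f)+\sum_{i,j}w^{ij}(Df)\,\partial_i\partial_jf=0. \tag{2}$$

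The proof is in App. A.1. Equation (2) is the classical Euler–Lagrange equation of the weighted volume $\int_{\mathcal M}p\,d\mathrm{vol}$.

**The order-$n$ estimator.** Place the origin at $x$, and let $T$ be the degree-$n$ Taylor polynomial of $\ell-\ell(x)$. Write $[\varphi]_k$ for the degree-$k$ Taylor polynomial of $\varphi$ at $0$.

1. Choose orthonormal coordinates $(u,y)$ in which the $y$-space is the top-$r$ eigenspace of $\nabla^2T(0)$. Then $T_{uy}(0)=0$. Set $\Lambda=T_{yy}(0)$.
2. Starting from $P_1=0$, compute
$$P_{k+1}=P_k-(\Lambda+\Delta_u)^{-1}\big[E_T[P_k]\big]_k,\qquad k=1,\dots,n-1. \tag{3}$$
The inverse acts on $\mathbb R^r$-valued polynomials of degree at most $k$, where it is the finite sum $\sum_i\Lambda^{-i-1}(-\Delta_u)^i$.
3. Apply the map $\Gamma(u)=-DP_n(u)^\top P_n(u)$ to $0$ a total of $n$ times, and call the result $\hat u$. Return $\hat m=(\hat u,P_n(\hat u))$, together with the normal space $\widehat N_n$ and the second fundamental form $\widehat{\mathrm{II}}$ of the graph of $P_n$ at $\hat m$.

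The estimator uses only $d$ and the derivatives $\nabla\ell(x),\dots,\nabla^n\ell(x)$. The polynomial $P_2$ is constant, so $\widehat N_2$ is exactly the estimator of [NLTS].

### 3.2 Optimal recovery of normal directions

For $0\le t\le1$, $0<\sigma\le1$ and $k\in\mathbb Z$, put
$$\omega_k=\max\{t^i\sigma^{2j}:\ i,j\in\mathbb N_0,\ i+2j\ge k\},\qquad 0^0=1.$$
The sequence $\omega_k$ is nonincreasing and equals $1$ for $k\le0$. It satisfies $\omega_1=\max(t,\sigma^2)$ and $\omega_k\omega_l\le\omega_{k+l}$.

**Theorem 1 (Optimal recovery at every Taylor order).** *Let $n\ge2$.*

*(a) There are $C,t_0,\sigma_0>0$, depending only on $n,d,B,\tau$, such that for $\sigma\le\sigma_0$, $t\le t_0$, every model in $\mathcal P_n(\sigma)$ and every $t$-query,*
$$|\hat m-m|\le C\omega_n,\qquad \operatorname{dist}(\widehat N_n,N_m)\le C\omega_{n-1},\qquad \|\widehat{\mathrm{II}}-\mathrm{II}_m\|\le C\omega_{n-2}. \tag{4}$$
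*The same holds if $T$ is any polynomial of degree at most $n$ with*
$$\sigma^2\|\nabla^jT(0)-\nabla^j\ell(x)\|\le\omega_{n+1-j},\qquad 1\le j\le n. \tag{5}$$

*(b) Fix $C_0>0$. For all sufficiently small $\sigma$, uniformly in $0\le t\le C_0\sigma$,*
$$\inf_{\widetilde N}\ \sup\ \operatorname{dist}(\widetilde N,N_m)\ \asymp\ \sigma^{2\lfloor n/2\rfloor}+t\,\sigma^{n-2}. \tag{6}$$
*The supremum is over $\mathcal P_n(\sigma)$ and all $t$-queries. The infimum is over all functions of $x,\nabla\ell(x),\dots,\nabla^n\ell(x)$, which may also depend on $\sigma$, $t$ and the class parameters.*

The upper bounds are proved in App. A.3 and the lower bound in App. A.5. The first cases of (6) are as follows.

| Derivatives used | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| On the manifold | $\sigma^2$ | $\sigma^2$ | $\sigma^4$ | $\sigma^4$ | $\sigma^6$ |
| In the typical tube | $\sigma$ | $\sigma^2$ | $\sigma^3$ | $\sigma^4$ | $\sigma^5$ |

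The upper bounds for $n=2$ are those of [NLTS]. Theorem 1 shows that no other use of the score and Hessian at $x$ improves them, and that each further derivative gains exactly one power of $\sigma$ in the tube. We next let $n$ grow.

**Theorem 2 (Exponential recovery and its limit).** *There are $c,C,t_0>0$, depending only on $D,B,\tau$, with the following properties.*

*(a) For every model in $\mathcal P_{\rm an}(\sigma)$, every $t_0$-query and every $3\le n\le c/\sigma$, the estimator with exact $T$ has all three errors in (4) at most $Cn^22^{-n}$. In particular, $n=\lfloor c/\sigma\rfloor$ gives errors $O(e^{-c/(2\sigma)})$.*

*(b) For every sufficiently small $\sigma$, there are two models in $\mathcal P_{\rm an}(\sigma)$ with the same density $p$ and a common $0$-query at which their normal spaces make the angle $\arctan e^{-5/\sigma}$. Hence every rule, even one that knows $p$, has worst-case error at least $e^{-5/\sigma}/4$.*

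The proofs are in Apps. A.4 and A.5.

### 3.3 A corrected normal Taylor signature

The signature of [NLTS] targets the score $g$ and the negative-log-density Hessian $K$ of the normal conditional law at $(m,\xi_0)$. Define the symmetric operator $W_z$ by $\langle W_za,b\rangle=\langle\mathrm{II}_m(a,b),z\rangle$, and set $\lambda(z)=\log\det(I-W_z)$. With $U=U(v_0)$ we have $\log J(v_0,\xi)=\lambda(U\xi)$, so
$$g=-U^\top\big(\nabla\ell(x)-\nabla\lambda(x-m)\big),\qquad K=U^\top\big(\nabla^2\ell(x)-\nabla^2\lambda(x-m)\big)U. \tag{7}$$
Omitting $\lambda$ leaves an error of order one, already for the unit circle, where $J=1+\xi$. Given an orthonormal frame $\widehat U$ of $\widehat N_n$, define $\hat g$ and $\widehat K$ by substituting $\widehat U,\hat m,\widehat{\mathrm{II}}$ into (7).

**Proposition 2 (Recovery of the normal Taylor coefficients).** *In the setting of Theorem 1(a), let $t\le C_0\sigma$. For a suitable choice of $\widehat U$,*
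$$|\hat g-g|+\|\widehat K-K\|=O(\sigma^{n-2}).$$
*Consequently the eigenvalues of $K$ are recovered with error $O(\sigma^{n-2})$. If the $j$-th eigenvalue of $A(v_0)$ is separated from the others by a fixed gap, the same holds for the absolute value of the component of $g$ along the $j$-th eigenvector of $K$. These eigenvalue and component estimates do not depend on the choice of $\widehat U$.*

The proof is in App. A.6.

### 3.4 Additive Gaussian noise

Gaussian convolution does not in general satisfy the centering condition in (1). In that model the heat equation takes the place of (2).

Let $\mathcal M$ be a smooth compact submanifold without boundary, with a smooth positive density $q$. Put $p_s=(q\,d\mathrm{vol})*\mathcal N(0,sI)$ and $Y(s)=I+s\nabla^2\log p_s(x)$. Since
$$\partial_s\log p_s=\tfrac12\big(\Delta\log p_s+|\nabla\log p_s|^2\big),$$
the symmetric matrix
$$\widehat Y_k=\sum_{j=0}^{k-1}\frac{(-\sigma^2)^j}{j!}\,Y^{(j)}(\sigma^2)$$
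is a universal polynomial in $\sigma^2$ and the first $2k$ spatial derivatives of $\log p_{\sigma^2}$ at $x$.

**Proposition 3 (Higher-order recovery under convolution).** *Let $\pi$ be the nearest-point projection onto $\mathcal M$. For every $k\ge1$, the bottom-$r$ eigenspace of $\widehat Y_k$ is within $O(\sigma^{2k})$ of $N_{\pi(x)}$, uniformly on any closed tube whose radius is less than the reach of $\mathcal M$.*

The case $k=1$ with uniform $q$ is the bound of Chen, Li & Yao (2026, Theorem 4.1). The proof is in App. A.7.

## 4 Discussion, Limitations, and Conclusion

The rates of [NLTS] are the price of using two derivatives. For analytic models, the ambiguity in the model itself is exponentially small. Both limits come from oscillations of wavelength of order $\sigma$: their Taylor polynomials are invisible to finitely many derivatives, and the full oscillations are invisible to the density.

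**Limitations.** (i) Higher orders require more smoothness, and Theorems 1 and 2 rely on the centering condition. (ii) The results concern population derivatives. Condition (5) gives a sufficient accuracy for learned derivatives, but we do not show that training attains it, and we report no experiments. (iii) The lower bounds are minimax statements on a local patch, with competing models that depend on $\sigma$. They concern the normal space only. (iv) We do not determine the best constant in the exponent of Theorem 2, and we claim no lower bound for Prop. 3.

**Conclusion.** A single recursion extends Hessian normal-space recovery to every Taylor order and is rate-optimal at each one.

## A Supplementary theory and proofs

We use Weyl's inequality and the following form of the theorem of Davis & Kahan (1970). Suppose a group of consecutive eigenvalues of a symmetric matrix is separated from the others by a gap $\zeta$. Then a symmetric perturbation of norm $\epsilon\le\zeta/4$ moves the corresponding eigenspace by at most $2\epsilon/\zeta$.

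In Apps. A.1–A.3, "bounded" means bounded in terms of $n,d,B,\tau$, and $t,\sigma$ are sufficiently small in terms of these quantities. Norms there are operator norms and coordinate sums run only over tangent indices, so $D$ does not enter.

### A.1 Geometric preliminaries and proof of Prop. 1

Multiplying $DF=[D_vF,\ U]$ on the left by $[D\gamma,\ U]^\top$ gives a block triangular matrix. Hence
$$J=\frac{\det(D\gamma^\top D_vF)}{\det(D\gamma^\top D\gamma)}=\det(I-W_{U\xi}), \tag{8}$$
where $W$ is taken at $\gamma(v)$. Thus $\nabla_\xi\log J(v,0)=-U^\top h$, where $h=\operatorname{tr}\mathrm{II}$. Differentiating (1) in $\xi$ at $0$ gives $U^\top(\nabla\ell+h)=0$ on $\mathcal M$.

For the graph $Z(u)=(u,f(u))$, the vectors $(-\nabla f^b,e_b)$, $1\le b\le r$, are normal, and $h$ is the normal part of $\sum w^{ij}(Df)\partial_i\partial_jZ$. Pairing $\nabla\ell+h$ with these vectors gives (2). ∎

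**Rescaled potential.** By (M1), $F(\Omega)$ contains the ball of radius $\tau/(2B)$ about $x$. By (M1) and (M3), the derivatives of $F^{-1}$ through order $n+2$ are bounded. Write
$$\Phi=\sigma^2(\ell-c_p)=\Phi_0+\sigma^2V,\qquad \Phi_0\circ F=\tfrac12\xi^\top A\xi,\qquad V\circ F=R+\log J.$$
On a smaller ball of fixed radius about $x$ we have $J\ge1/2$. By (8), $\Phi$ and $V$ have bounded derivatives through order $n+1$ there. On $\mathcal M$ we have $\nabla\Phi_0=0$ and $\nabla^2\Phi_0=UAU^\top$. Therefore
$$\nabla\Phi=\sigma^2\nabla V\ \text{ on }\mathcal M,\qquad \|\nabla^2\Phi(x)-(UAU^\top)(v_0)\|\le C\omega_1. \tag{9}$$

**Initial coordinates.** Assume (5), and put $S=\sigma^2T$ and $L=\sigma^2\Lambda$. The derivatives of $S$ at $0$ are bounded. By (9), (5) and the perturbation bounds, $L\succeq I/(2B)$ and the $y$-space is within $C\omega_1$ of $N_m$. This step is the argument of [NLTS, Prop. 1].

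By the inverse function theorem, $\mathcal M$ is near $m$ a graph $y=f(u)$ over a ball of fixed radius about $0$, and $f$ has bounded derivatives through order $n+2$. Write $m=(u_*,f(u_*))$. Then $|u_*|,|f(u_*)|\le t$ and $\|Df(u_*)\|\le C\omega_1$. It follows that
$$|f(0)|+\|Df(0)\|\le C\omega_1,\qquad u_*=-Df(u_*)^\top f(u_*), \tag{10}$$
where the identity expresses $m-x\in N_m$.

### A.2 The error recursion

Put $\delta_k=P_k-f$, $\eta_k=f-[f]_k$ and $\mathcal L=L+\sigma^2\Delta$. For a fixed $k$, abbreviate $P=P_k$ and $\delta=\delta_k$, and define
$$\bar H(u)=\int_0^1\nabla^2S\big(u,f(u)+s\delta(u)\big)\,ds.$$
Subtracting the expressions for $E_T[P]$ and $E_T[f]$ gives
$$\sigma^2E_T[P]=\sigma^2E_T[f]+\mathcal L\delta+Q_k,$$
where
$$\begin{aligned}Q_k={}&(\bar H_{yy}-L)\delta-DP\,\bar H_{uy}\delta-D\delta\,S_u(Z)\\&+\sigma^2\sum_{i,j}\big(w^{ij}(Df)-w^{ij}(0)\big)\partial_i\partial_j\delta+\sigma^2\sum_{i,j}\big(w^{ij}(DP)-w^{ij}(Df)\big)\partial_i\partial_jP.\end{aligned} \tag{11}$$
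Since $\deg P\le k$, we have $\delta=[\delta]_k-\eta_k$. Hence $[\mathcal L\delta]_k=\mathcal L[\delta]_k-\sigma^2[\Delta\eta_k]_k$. Substituting into (3) yields the exact identity
$$\delta_{k+1}=-\eta_k-\mathcal L^{-1}\big[\sigma^2E_T[f]+Q_k-\sigma^2\Delta\eta_k\big]_k. \tag{12}$$
Finally, let $\Psi=\nabla\Phi-\nabla S$. By (2) and (9),
$$\sigma^2E_T[f]=-\Psi_y(Z)+Df\,\Psi_u(Z),\qquad S_u(Z)=\sigma^2V_u(Z)-\Psi_u(Z). \tag{13}$$

### A.3 Proof of the upper bounds in Theorem 1

For a function $\varphi$ of $u$, write $\varphi=O_k$ if
$$\|D^j\varphi(0)\|\le C\omega_{k-j}\qquad\text{for }0\le j\le n-1.$$
We use three rules.

- By Leibniz's formula, $O_kO_l=O_{k+l}$. The constant $\sigma^2$ is $O_2$.
- Suppose $\varphi=O_k$ with $k\le n$, and $D^n\varphi(0)$ and $D^{n+1}\varphi(0)$ are bounded. Then $D\varphi=O_{k-1}$ and $D^2\varphi=O_{k-2}$.
- If $k\le n-1$ and $\varphi=O_{k+1}$, then $\mathcal L^{-1}[\varphi]_k=O_{k+1}$. This follows from the first two rules and the finite series $\mathcal L^{-1}=\sum_iL^{-i-1}(-\sigma^2\Delta)^i$.

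**Residual of the true graph.** By (5), $\|\nabla^j\Psi(0)\|\le\omega_{n-j}$ for $j\le n-1$. Also $\nabla^n\Psi=\nabla^{n+1}\Phi$ is bounded. Since $|Z(0)|\le C\omega_1$, Taylor's theorem gives
$$\|\nabla^j\Psi(Z(0))\|\le C\sum_{i=0}^{n-j}\omega_{n-j-i}\,\omega_1^i\le C\omega_{n-j}.$$
By the chain rule, $D^j(\Psi\circ Z)(0)$ is a sum of tensors $\nabla^i\Psi(Z(0))$, $i\le j$, applied to bounded arguments. Thus $\Psi(Z)=O_n$. Since $n\ge2$, (13) gives
$$\sigma^2E_T[f]=O_n,\qquad S_u(Z)=O_2.$$

**Induction.** We claim that $\delta_k=O_k$ for $1\le k\le n$. For $k=1$ this follows from (10). Suppose it holds for some $k\le n-1$. Then $P_k$ has bounded coefficients, so the second rule applies to $\delta_k$.

The functions $\bar H-\nabla^2S(0)$ and $w^{ij}(Df)-w^{ij}(0)$ have size $O(\omega_1)$ at $0$ and bounded derivatives, so both are $O_1$. Recall that $S_{yy}(0)=L$ and $S_{uy}(0)=0$. The integral mean value formula gives $w^{ij}(DP)-w^{ij}(Df)=O_{k-1}$. The five terms of (11) are therefore, in order,
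$$O_1O_k,\qquad O_0O_1O_k,\qquad O_{k-1}O_2,\qquad O_2O_1O_{k-2},\qquad O_2O_{k-1}O_0.$$
Hence $Q_k=O_{k+1}$. The derivatives of $\eta_k$ at $0$ vanish through order $k$ and are bounded through order $n+2$. Thus $\eta_k=O_{k+1}$ and $\sigma^2\Delta\eta_k=O_{k+1}$. Now (12) gives $\delta_{k+1}=O_{k+1}$, which proves the claim.

**Foot point.** From $\delta_n=O_n$ and Taylor's theorem,
$$\|D^j\delta_n(u)\|\le C\omega_{n-j}\qquad\text{for }|u|\le\omega_1,\quad j=0,1,2. \tag{14}$$
On this ball, (10) and (14) give $|P_n|+\|DP_n\|\le C\omega_1$ and $\|D^2P_n\|\le C$. So $\Gamma$ maps the ball into itself and has Lipschitz constant at most $C\omega_1$ there. The ball contains $u_*$, and by (10) and (14),
$$|\Gamma(u_*)-u_*|\le C(\omega_{n-1}\omega_1+\omega_1\omega_n)\le C\omega_n.$$
After $n$ iterations, $|\hat u-u_*|\le(C\omega_1)^n|u_*|+C\omega_n\le C\omega_n$. Combining this with (14),
$$\|D^jP_n(\hat u)-D^jf(u_*)\|\le C\omega_{n-j},\qquad j=0,1,2.$$
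On bounded sets, the normal projector of a graph is a Lipschitz function of its first derivative, and its second fundamental form is a Lipschitz function of its first two derivatives. This proves (4).

For (6), let $t\le C_0\sigma$ and $i+2j\ge n-1$. If $i=0$, then $t^i\sigma^{2j}\le\sigma^{2\lfloor n/2\rfloor}$. If $i\ge1$, then $t^i\sigma^{2j}\le t\max(t,\sigma)^{n-2}\le Ct\sigma^{n-2}$. This gives the upper bound in (6). ∎

The argument uses the bounds on $R$ only on the segments from $x$ to $m$ and to $Z(0)$, which have length at most $2t$. For $t=O(\sigma)$ it is therefore enough to assume them on a tube of width $O(\sigma)$, as [NLTS] does.

### A.4 Proof of Theorem 2(a)

The coordinates and the graph $f$ are those of App. A.1, whose construction with exact $T$ needs only $\mathcal P_2(\sigma)$. By (8) and the holomorphic inverse function theorem, $\Phi$, $V$ and $f$ extend to bounded holomorphic functions on complex balls of fixed radius about $0$. Their Taylor coefficients of multi-index $\alpha$ are therefore at most $C^{1+|\alpha|}$.

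For a small $a>0$ to be chosen, use the Banach algebra norm
$$\|\varphi\|_a=\sum_\alpha|\varphi_\alpha|\,a^{|\alpha|},$$
summed over entries for vectors and matrices. Truncation does not increase this norm. A polynomial of degree at most $k$ satisfies $\|D^j\varphi\|_a\le C(k/a)^j\|\varphi\|_a$ for $j\le2$. Constants in this subsection may depend on $D,B,\tau$, but not on $a,k,n,\sigma,t$.

Assume $t\le a^2$ and $3\le n\le a^2/\sigma$. Then $\omega_1\le a^2$. By (10) and the coefficient bounds,
$$\|f\|_a\le Ca^2,\qquad\|Df\|_a\le Ca,\qquad\|D^2f\|_a\le C,$$
and $a^j\|D^j\eta_k\|_a\le(Ca)^{k+1}$ for $k\ge1$ and $j\le2$. We can therefore fix $C_1$, independent of small $a$, such that $\epsilon_k=C_1a^22^{-k}$ satisfies
$$\|f\|_a\le\epsilon_1,\qquad a^j\|D^j\eta_k\|_a\le\epsilon_k/4\quad(k\ge1,\ j\le2). \tag{15}$$

The series $\Psi$ has no terms of degree below $n$, and $\|Z\|_a\le Ca$. Hence (13) gives
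$$\|\sigma^2E_T[f]\|_a\le(Ca)^n,\qquad\|S_u(Z)\|_a\le C\sigma^2+(Ca)^n.$$
On polynomials of degree at most $n$, the operator $\sigma^2\Delta$ has norm at most $C\sigma^2n^2/a^2\le Ca^2$. By a Neumann series, $\|\mathcal L^{-1}\|\le C$ on this space.

**Induction.** We show that $\|\delta_k\|_a\le\epsilon_k$ for $k\le n$. The case $k=1$ is in (15). If the bound holds for $k$, then $\delta_k=[\delta_k]_k-\eta_k$ and (15) give
$$\|D^j\delta_k\|_a\le C(k/a)^j\epsilon_k,\qquad\text{and hence}\qquad\|D^jP_k\|_a\le Ca^{2-j},\qquad j\le2. \tag{16}$$
Here we used that $k^22^{-k}$ is bounded. Substitution into the power series of $\nabla^2S$ and $w^{ij}$ now gives
$$\|\bar H-\nabla^2S(0)\|_a+\|w^{ij}(Df)-w^{ij}(0)\|_a\le Ca,\qquad\|w^{ij}(DP_k)-w^{ij}(Df)\|_a\le C\|D\delta_k\|_a.$$
Thus, by (11),
$$\|Q_k\|_a\le C\Big(a+\frac na\big(\sigma^2+(Ca)^n\big)+\frac{\sigma^2n^2}{a^2}\Big)\epsilon_k\le Ca\epsilon_k.$$
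Since $n\ge3$, we have $\|\sigma^2E_T[f]\|_a\le Ca^32^{-n}\le Ca\epsilon_k$. By (15), $\sigma^2\|\Delta\eta_k\|_a\le Ca\epsilon_k$. For $k<n$, identity (12) then yields
$$\|\delta_{k+1}\|_a\le(1/4+Ca)\,\epsilon_k\le\epsilon_{k+1}$$
once $a$ is small enough.

**Foot point.** By (16), for small $a$ the map $\Gamma$ sends the real ball $|u|\le a$ into itself and has Lipschitz constant at most $Ca^2\le1/2$. By (10) and (16), $|\Gamma(u_*)-u_*|\le Cn2^{-n}$. Hence $|\hat u-u_*|\le Cn2^{-n}$, and
$$\|D^jP_n(\hat u)-D^jf(u_*)\|\le Cn^22^{-n},\qquad j\le2.$$
Fix such an $a$ and set $c=t_0=a^2$. The three error bounds follow as in App. A.3. ∎

### A.5 Proof of the lower bounds

We give the constructions for $d=r=1$. In general, use them in the coordinates $(v_1,\xi_1)$, let $F$ be the identity in the other coordinates, and add $\sum_{b\ge2}\xi_b^2/(2\sigma^2)$ to both negative log densities.

The base model has $F_0=\mathrm{id}$, $A=1$, $R=0$, and density $p_0\propto e^{-y^2/(2\sigma^2)}$ on $[-2,2]^2$. Additive constants in $\ell$ are omitted below, since they do not affect derivatives.

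**The base density seen from another curve.** For a function $f$ with $f(0)=0$, put
$$\chi=(1+f'^2)^{-1/2},\qquad\kappa=\chi^3f'',\qquad F(v,\xi)=(v,f)+\xi\chi\,(-f',1).$$
Then $J=1-\kappa\xi$, and the second coordinate of $F$ is $f+\chi\xi$. Hence
$$\ell_0\circ F-\log J=\frac{\chi^2\xi^2}{2\sigma^2}+\frac{f^2}{2\sigma^2}+\frac{\mu\,\xi}{\sigma^2}+R_0, \tag{17}$$
where
$$\mu=\chi^3\big(\sigma^2f''+f(1+f'^2)\big),\qquad R_0=-\log(1-\kappa\xi)-\kappa\xi.$$
Since $\partial_\xi R_0(v,0)=0$, only the term containing $\mu$ violates the centering condition.

**Oscillating solutions.** For $0<\theta\le1$, let $\psi$ solve
$$\psi''=-\psi(1+\theta^2\psi'^2),\qquad\psi(0)=0,\qquad\psi'(0)=1.$$
By uniqueness, $\psi$ is odd. Each derivative $\psi^{(j)}(0)$ is a polynomial in $\theta$. The odd function $f_\theta(v)=\sigma\theta\,\psi(v/\sigma)$ has $\mu\equiv0$, and
$$f_\theta'(0)=\theta,\qquad|f_\theta^{(j)}(0)|\le C_j\,\theta\,\sigma^{1-j}. \tag{18}$$
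If $l$ is odd and $f=[f_\theta]_l$, then $f-f_\theta=O(v^{l+2})$. The corresponding $\mu$ therefore vanishes to order at least $l$ at $v=0$.

**Proof of Theorem 1(b).** We construct two competitors to the base model. In each, $\ell_1$ is defined on $F(\Omega)$ by (1), with $c_p$ chosen to normalize the density. Let $\varepsilon>0$ be a small constant independent of $\sigma$ and $t$.

*The term $\sigma^{2\lfloor n/2\rfloor}$.* Take $l=2\lfloor n/2\rfloor+1\ge n$, $\theta=\varepsilon\sigma^{l-1}$ and $f=[f_\theta]_l$. By (18), the coefficient of $v^l$ in $f$ is $O(\varepsilon)$ and all others are $O(\varepsilon\sigma^2)$. Set
$$A=\chi^2,\qquad R=\frac{[f^2]_n}{2\sigma^2}+R_0.$$
Because $f(0)=0$ and $l\ge n$, the coefficient of $v^l$ does not contribute to $[f^2]_n$. Thus $F-\mathrm{id}$, $A-1$ and $R$ are $O(\varepsilon)$ in $C^{n+2}(\Omega)$. Since $\Omega$ is convex and $B\ge2$, the model belongs to $\mathcal P_n(\sigma)$ for small $\varepsilon$. By (17),
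$$(\ell_0-\ell_1)\circ F=\frac{f^2-[f^2]_n}{2\sigma^2}+\frac{\mu\,\xi}{\sigma^2}.$$
This vanishes to order at least $n+1$ at $(0,0)$. The point $x=0$ is a $0$-query for both models, and their first $n$ derivatives agree there.

*The term $t\sigma^{n-2}$.* For odd $n$, this term is at most $C_0$ times the previous one. So let $n$ be even and $0<t\le C_0\sigma$. Take $l=n-1$, $\theta=\varepsilon t\sigma^{n-2}$ and $f=[f_\theta]_l$. By (18), all coefficients of $f$ are $O(\varepsilon t)$, so $\mu$ is $O(\varepsilon t)$ in $C^{n+2}$. Set
$$A=\chi^2+\frac\mu t,\qquad R=\frac{f^2+t\mu}{2\sigma^2}+R_0.$$
Since $t\le C_0\sigma$, the functions $F-\mathrm{id}$, $A-1$ and $R$ are again $O(\varepsilon)$ in $C^{n+2}(\Omega)$, and the model belongs to $\mathcal P_n(\sigma)$. By (17),
$$(\ell_1-\ell_0)\circ F=\frac{\mu(v)\,(\xi-t)^2}{2t\sigma^2}.$$
This vanishes to order at least $l+2=n+1$ at $(0,t)$. The point $x=F(0,t)$ has norm $t$, so it is a $t$-query for both models when $\sigma$ is small. Their first $n$ derivatives agree there.

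In each case, a rule receives identical input from two models whose target normal spaces are at distance $\theta/\sqrt{1+\theta^2}\ge\theta/2$. By the triangle inequality, it errs by at least $\theta/4$ on one of them. This proves (6). ∎

**Proof of Theorem 2(b).** Take $\theta=e^{-5/\sigma}$ and consider $X=(\psi,\psi')$ as a function of a complex variable $z$. As long as $\theta|X|\le1$, the equation gives $|X'|\le2|X|$, and so $|X(z)|\le e^{2|z|}$ along rays from $0$. Since $\theta e^{4/\sigma}<1$, this a priori bound extends the solution holomorphically to $|z|\le2/\sigma$.

It follows that $|f_\theta|\le\sigma e^{-1/\sigma}$ for complex $|v|\le2$. Take
$$f=f_\theta,\qquad A=\chi^2,\qquad R=\frac{f^2}{2\sigma^2}+R_0.$$
By Cauchy's estimates, $F-\mathrm{id}$, $A-1$, $R$ and their derivatives of any fixed order are $O(e^{-1/\sigma})$ for complex $|v|,|\xi|\le1$. Since $\mu\equiv0$, identity (17) says that $p_0$ itself satisfies (1) with this $F$. Thus, for small $\sigma$, both $(p_0,F_0)$ and $(p_0,F)$ lie in $\mathcal P_{\rm an}(\sigma)$. Their manifolds cross at $0$ at the angle $\arctan\theta$, and the triangle inequality finishes the proof. ∎

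### A.6 Proof of Prop. 2

For $t\le C_0\sigma$ we have $\omega_k=O(\sigma^k)$. By (4), $\widehat N_n$ is the range of $U+G$ for a matrix $G$ with $U^\top G=0$ and $\|G\|=O(\sigma^{n-1})$. Take $\widehat U=(U+G)(I+G^\top G)^{-1/2}$. By (9) and the boundedness of $\nabla^2\Phi$,
$$|\nabla\ell(x)|=O(\sigma^{-1}),\qquad\|\nabla^2\ell(x)\|=O(\sigma^{-2}),\qquad\|(I-UU^\top)\nabla^2\ell(x)U\|=O(\sigma^{-1}).$$
Therefore $(\widehat U-U)^\top\nabla\ell(x)=O(\sigma^{n-2})$, and
$$\widehat U^\top\nabla^2\ell(x)\widehat U-U^\top\nabla^2\ell(x)U=O\big(\sigma^{-1}\|G\|+\sigma^{-2}\|G\|^2\big)=O(\sigma^{n-2}).$$
The terms of (7) containing $\lambda$ are Lipschitz functions of $(U,m,\mathrm{II}_m)$ when $|x-m|$ is small. By (4), they also change by $O(\sigma^{n-2})$. This proves the first bound, and Weyl's inequality gives the eigenvalue bound.

By (1), $K=A(v_0)/\sigma^2+O(1)$. Under the gap assumption, the $j$-th eigenvalue of $K$ is thus separated by a gap of order $\sigma^{-2}$. Up to sign, the $j$-th unit eigenvectors of $K$ and $\widehat K$ then differ by $O(\sigma^n)$. Since $|g|=O(\sigma^{-1})$, the component bound follows.

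Finally, changing $\widehat U$ rotates $\hat g$ and conjugates $\widehat K$ by the same orthogonal matrix. This leaves the eigenvalue and component estimates unchanged. ∎

### A.7 Proof of Prop. 3

Define $b$ by
$$p_s(x)=(2\pi s)^{-r/2}\,e^{-|x-\pi(x)|^2/(2s)}\,b(x,s).$$
We first show that $b$ is smooth and positive up to $s=0$. Within the reach, the function $m'\mapsto|x-m'|^2-|x-\pi(x)|^2$ on $\mathcal M$ has a unique, nondegenerate minimum. Locally in $x$, the Morse lemma with parameters gives coordinates $z\in\mathbb R^d$ near this minimum in which the function equals $|z|^2$. After inserting a cutoff,
$$b(x,s)=(2\pi s)^{-d/2}\int e^{-|z|^2/(2s)}\beta(x,z)\,dz+b_1(x,s).$$
Here $\beta$ is smooth and compactly supported in $z$, with $\beta(x,0)>0$. The function $b_1$ and each of its derivatives are $O(e^{-c/s})$. The first term is the heat evolution of $\beta(x,\cdot)$ evaluated at $z=0$, which is smooth up to $s=0$ with limit $\beta(x,0)$. Compactness makes these statements uniform on the tube.

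Since $\nabla\frac12|x-\pi(x)|^2=x-\pi(x)$, we obtain
$$Y(s)=D\pi(x)+s\nabla^2\log b(x,s).$$
Thus $Y$ has uniformly bounded $s$-derivatives of every fixed order near $s=0$. Taylor's theorem at $s=\sigma^2$, evaluated at $s=0$, gives
$$\widehat Y_k=D\pi(x)+O(\sigma^{2k}).$$
The symmetric matrix $D\pi(x)$ vanishes on $N_{\pi(x)}$ and equals $(I-W_{x-\pi(x)})^{-1}$ on the tangent space. Within the reach we have $\|W_{x-\pi(x)}\|<1$, so its tangent eigenvalues exceed $1/2$. The Davis–Kahan bound completes the proof. ∎
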